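\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Hyp}{\textsf{Hyp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\xrightarrow{(d)}}
\newcommand{\ed}{\overset{(d)}{=}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\baselinestretch}{1.1}

\begin{document}
\begin{center}
{\LARGE\bf Limit laws for sums of sorted i.i.d.\ random\\[2mm] variables stopped at a deterministic rank}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $S_n$ be the sum of the values of $f$ at the $\lfloor nt\rfloor$ smallest of $n$ i.i.d.\ uniform random variables, where $f$ is square integrable and not a.e.\ constant on $[0,t]$. We show that the possible limits of $(S_n-n\int_0^tf)/b_n$, with $(b_n)$ regularly varying, are exactly the laws of $\sqrt{|G|}\,V$, where $G$ is standard Gaussian and $V$ is an arbitrary independent variable. Regular variation is not automatic, and further laws appear without it. For $f$ bounded near $t$, we find all nondegenerate limit laws and their domains of attraction, under arbitrary centering and norming.
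\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\dots$ be independent and uniform on $[0,1]$, and let $\widehat X_1\le\dots\le\widehat X_n$ be the increasing rearrangement of $X_1,\dots,X_n$. Fix $t\in(0,1)$ and a measurable $f:[0,1]\to\R$. This paper is about the limit laws of
\[
S_n:=\sum_{i=1}^{\lfloor nt\rfloor}f(\widehat X_i).
\]
Any other distribution of the $X_i$ reduces to this case by composing $f$ with the quantile function. We write $Z(u)=\int_0^uf$, and we call $f$ \emph{admissible} if
\[
\E(f(X)^2)<+\infty\qquad\text{and}\qquad \sigma^2:=t\,\Var(f(X)\,|\,X\le t)>0 .
\]

Marckert \& Renault \cite{MR} stop the same sum at the random rank $N_n(t)=\#\{i\le n:X_i\le t\}$. They obtain Gaussian fluctuations of order $\sqrt n$, as a process in $t$. They require no continuity or monotonicity of $f$, only the following condition.
\begin{quotation}
\noindent\Hyp: every interval $I$ satisfies $|I|\,\Var(f(X)\,|\,X\in I)\le T(|I|)$, for an increasing function $T$ such that $x/T(x)$ is bounded and $T(x)\ln x\to0$ as $x\to0$.
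\end{quotation}
What are the limit laws, in this generality, if the number of terms is fixed in advance? The two sums differ by only about $\sqrt n$ terms, but the answer is very different.

Throughout, $N$ and $G$ are standard Gaussian, $H$ is uniform on $[-1,1]$, $V$ is a real random variable, and these four are independent. A positive sequence $(b_n)$ is regularly varying of index $\gamma$ if $b_{\lfloor cn\rfloor}/b_n\to c^\gamma$ for all $c>0$. Unless a subsequence is mentioned, limits are taken along all the integers.

\begin{theo}\label{th:main}
A law is the limit in distribution of $(S_n-nZ(t))/b_n$, for some admissible $f$ and some regularly varying $(b_n)$, if and only if it is the law of
\[
\sqrt{|G|}\;V
\]
for some $V$. The function $f$ can then be chosen to satisfy \Hyp{} and to be $C^\infty$ away from $t$.
\end{theo}

The list contains the exponential law and all symmetric stable laws, since these have the form $|G|V$. It contains no uniform law and no Poisson law. The next theorem sorts the limits by their norming and gives the domains of attraction. Put $\tau=\sqrt{t(1-t)}$ and $\bar f=Z(t)/t$, extend $f$ by $\bar f$ outside $[0,1]$, and let
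\begin{equation}\label{eq:psi}
\psi(x)=\int_t^{t+\tau x}(f(u)-\bar f)\,du,\qquad x\in\R .
\end{equation}

\begin{theo}\label{th:index}
Let $2\le p<\infty$, $\gamma\in\R$ and $\alpha=2-2\gamma$.
\begin{enumerate}
\item[(i)] Let $f\in L^p[0,1]$ be admissible and $(b_n)$ regularly varying of index $\gamma$. If $(S_n-nZ(t))/b_n\dd L$ with $\Pb(L\ne0)>0$, then
\begin{equation}\label{eq:list}
\frac12\le\gamma\le\frac12+\frac1{2p},\qquad L\ed\rho N+|G|^\alpha V
\end{equation}
for some $V$ and some $\rho\ge0$, with $\rho=0$ unless $\gamma=1/2$.
\item[(ii)] Each such triple $(\gamma,\rho,V)$ occurs for an admissible $f\in L^p[0,1]$ which satisfies \Hyp{} and is $C^\infty$ away from $t$. If both inequalities in \eqref{eq:list} are strict, one can take $b_n=n^\gamma$.
\item[(iii)] Let $f$ be admissible and $(b_n)$ regularly varying of index $\gamma$, with $\sigma\sqrt n/b_n\to\rho<\infty$. Then $(S_n-nZ(t))/b_n$ converges in distribution if and only if $n\psi(H/\sqrt n)/b_n$ does. The two limits are then $\rho N+|G|^\alpha V$ and $|H|^\alpha V$, with the same $V$.
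\end{enumerate}
\end{theo}

Almost all of these laws disappear when $f$ is locally bounded. In that case nothing has to be assumed about the normalisation. As usual, two laws have the same \emph{type} if one is the image of the other by an increasing affine map.

\begin{theo}\label{th:bounded}
Let $f$ be admissible and bounded in a neighbourhood of $t$. There exist $a_n\in\R$ and $b_n>0$ such that $(S_n-a_n)/b_n$ has a nondegenerate limit law if and only if one of the following holds.
\begin{enumerate}
\item[(a)] For every real $x$, as $\eps\downarrow0$,
\[Z(t+\eps x)-Z(t)=x\,\big(Z(t+\eps)-Z(t)\big)+o(\eps).\]
The limit is then Gaussian.
\item[(b)] $Z$ has a left and a right derivative at $t$, and they differ. The limit is then not Gaussian, and has the type of $\sigma N+c_+G^+-c_-G^-$, where $c_\pm$ are the one-sided derivatives of $\psi$ at $0$.
\end{enumerate}
\end{theo}

For unsorted sums, convergence forces the norming to be regularly varying. One could expect the same here, so that Theorem \ref{th:main} would hold for all normings. This is false, although the limit laws remain strongly constrained.

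\begin{theo}\label{th:any}
\begin{enumerate}
\item[(i)] Let $f$ be admissible, and let $a_n\in\R$, $b_n>0$ be arbitrary. If $(S_n-a_n)/b_n\dd L$, then the distribution function of $L$ is real analytic outside at most one point.
\item[(ii)] There are $\eps>0$ and an admissible $f$ satisfying \Hyp{} such that, with
\[b_n=n^{3/4}(\ln n)^{-5}\exp\big(\tfrac\eps4\cos\ln n\big),\]
the sequence $(S_n-nZ(t))/b_n$ converges to a law which is not that of $a+\sqrt{|G|}\,V$ for any $a\in\R$ and any $V$.
\end{enumerate}
\end{theo}

We do not obtain a complete list of limits when $f$ is unbounded near $t$ and the normalisation is arbitrary.

Let us illustrate the statements. If $Z$ is differentiable at $t$, as it is at almost every point, Lemma \ref{lem:model} below gives a Gaussian limit on the scale $\sqrt n$. The theorems describe what can happen at the other points. For $f(u)=|u-t|^{-\beta}$ with $0<\beta<1/2$, the norming is $n^{(1+\beta)/2}$ and the limit is $|G|^{1-\beta}V$, where $V$ is a multiple of a random sign. General laws for $V$ come from oscillations of $f$. They can even restore normality: \emph{for every $\gamma\in(1/2,3/4)$ there is an $f$ satisfying \Hyp{} for which $(S_n-nZ(t))/n^\gamma\dd N$} (see the end of Section \ref{sec:2}). Finally, case (a) of Theorem \ref{th:bounded} does not require differentiability, as $\psi(x)=x\sin\ln\ln(1/|x|)$ near $0$ shows.

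\medskip
For monotone $f$, $S_n$ is a trimmed sum. Its limit law was found by Stigler \cite{St}, and has the form given in Theorem \ref{th:bounded}. There the one-sided derivatives exist from the start. What is new in Theorem \ref{th:bounded} is the necessity, in particular that a non-Gaussian limit forces them to exist. The subsequential limits of sums trimmed by a vanishing proportion were determined by Cs\"org\H o, Haeusler \& Mason \cite{CHM} and Griffin \& Pruitt \cite{GP}, again in the monotone case. Trimming by absolute value is treated by Griffin \& Qazi \cite{GQ} for symmetric laws, and by Bazarova, Berkes \& Horv\'ath \cite{BBH} with a random centering. For general $f$, $S_n$ is a sum of induced order statistics. The results we know for these give sufficient conditions for a Gaussian limit; see Bhattacharya \cite{Bh} and Davydov \& Egorov \cite{DE}.

Two other classifications are related to ours. Laws $|G|^\alpha V$ with a two-valued $V$ appear in Smirnov's list \cite{Sm} of limits of a central order statistic, which corresponds to a monotone $\psi$. The recent paper \cite{Rec} determines the limit laws of sums of record values by comparing a function of a Gaussian variable with its translates. Here the comparison is with its dilates.

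\medskip
\noindent{\bf Note.} The model enters the proofs only through Lemma \ref{lem:model}. That lemma holds, with the same proof, for the sum of the marks $\xi_i$ attached to the $\lfloor nt\rfloor$ smallest $X_i$, where the pairs $(X_i,\xi_i)$ are i.i.d.\ and $\E(\xi^2)<\infty$. One takes $f(u)=\E(\xi\,|\,X=u)$ and $\sigma^2=t\Var(\xi\,|\,X\le t)$. So Theorems \ref{th:index}(i), \ref{th:index}(iii), \ref{th:bounded} and \ref{th:any}(i) hold for all such sums of induced order statistics with $\sigma>0$.

\medskip
We first reduce the problem to one about two Gaussian variables, by the conditioning used in \cite{St}. The limits are then identified by a Tauberian argument in the spirit of Karamata. They are realised by fast oscillations, in the way Young measures are usually generated.

\section{Proof of Theorems \ref{th:main} and \ref{th:index}}\label{sec:2}

Set
\[
S_n^*=\sigma\sqrt n\,N+n\,\psi(G/\sqrt n).
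\]

\begin{lem}\label{lem:model}
Let $f$ be admissible. There are couplings for which $S_n-nZ(t)=S_n^*+o_\Pb(\sqrt n)$. If one of the sequences $(S_n-nZ(t)-a_n)/b_n$ and $(S_n^*-a_n)/b_n$ converges in distribution, then $\sqrt n/b_n$ is bounded and the other sequence has the same limit.
\end{lem}
\begin{proof}
Let $k=\lfloor nt\rfloor$. The variable $\widehat X_{k+1}$ has a Beta law. By Stirling's formula and Scheff\'e's lemma, $\sqrt n(\widehat X_{k+1}-t)/\tau$ converges to $G$ in total variation. We may therefore assume that $\widehat X_{k+1}=t+\tau G/\sqrt n$ with probability tending to $1$, and that $N$ is independent of $(\widehat X_{k+1},G)$.

Given $\widehat X_{k+1}=u$, the variable $S_n$ is a sum of $k$ independent copies of $f(X)$ conditioned on $X\le u$. When $n\to\infty$ and $u\to t$, the conditional law of $(S_n-kZ(u)/u)/\sqrt n$ tends to that of $\sigma N$. Indeed Lindeberg's condition holds, because $f\in L^2$ and the conditional densities of $X$ are bounded. Realise this conditional law as a quantile transform of $N$. Then, with $u=\widehat X_{k+1}$,
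\[S_n=kZ(u)/u+\sigma\sqrt nN+o_\Pb(\sqrt n).\]
For $u=t+\tau G/\sqrt n$ we have $Z(u)=\bar fu+\psi(G/\sqrt n)$, so that
\[kZ(u)/u=nZ(t)+O(1)+\big(n+O_\Pb(\sqrt n)\big)\psi(G/\sqrt n).\]
As $\psi(G/\sqrt n)\to0$, the first assertion follows.

Because of the term in $N$, any interval of length $\delta\sqrt n$ contains $S_n^*$ with probability at most $\delta/\sigma$. So neither sequence can be tight if $b_n/\sqrt n\to0$ along a subsequence. When $\sqrt n/b_n$ is bounded, their difference tends to $0$ in probability.
\end{proof}

By H\"older's inequality, $|\psi(x)|\le C|x|^{1-1/p}$ when $f\in L^p$. Hence
\begin{equation}\label{eq:size}
S_n^*=O_\Pb\big(n^{1/2+1/(2p)}\big).
\end{equation}
We write $S_n^*/b_n=\rho_nN+\chi_n(G)$, where
\[
\rho_n=\sigma\sqrt n/b_n,\qquad \chi_n(x)=n\psi(x/\sqrt n)/b_n .
\]

\subsection*{Identification of the limits}

Let $R$ stand for either $G$ or $H$. For $\lambda\in(0,1]$, the law of $\lambda R$ has a density $D_\lambda(|x|)$ with respect to that of $R$, namely
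\[
D_\lambda(x)=\lambda^{-1}e^{-(\lambda^{-2}-1)x^2/2}\quad\text{if }R=G,\qquad D_\lambda(x)=\lambda^{-1}\1_{x\le\lambda}\quad\text{if }R=H .
\]
These functions are bounded and a.e.\ continuous. A bounded function $g$ with $\E(g(|R|)D_\lambda(|R|))=0$ for all $\lambda\in(0,1]$ satisfies $g(|R|)=0$ a.s. For $G$ this is the injectivity of the Laplace transform, and for $H$ it follows by differentiation.

\begin{lem}\label{lem:mellin}
Let $W$ be a real random variable, defined jointly with $|R|$, such that
\begin{equation}\label{eq:scal}
\E\big(h(W)D_\lambda(|R|)\big)=\E\big(h(\lambda^\alpha W)\big)
\end{equation}
for all $\lambda\in(0,1]$ and all bounded continuous $h$. Then $W/|R|^\alpha$ is independent of $|R|$, and its law is determined by that of $W$.
\end{lem}
\begin{proof}
Both sides of \eqref{eq:scal} are integrals of $h$ against a probability measure, so the identity extends to bounded Borel $h$. Take $h(w)=|w|^{i\theta}\1_{\pm w>0}$. The right side is then $\lambda^{i\alpha\theta}\E(h(W))$. We also have
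\[\E\big(|R|^{i\alpha\theta}D_\lambda(|R|)\big)=\lambda^{i\alpha\theta}\,\E(|R|^{i\alpha\theta}).\]
The last expectation equals $2^{i\alpha\theta/2}\Gamma(\frac{1+i\alpha\theta}2)/\sqrt\pi$ or $1/(1+i\alpha\theta)$, so it is not $0$. Put $c_h=\E(h(W))/\E(|R|^{i\alpha\theta})$. Then $\E(h(W)\mid |R|)-c_h|R|^{i\alpha\theta}$ is orthogonal to all the $D_\lambda(|R|)$, and therefore vanishes. This says that
\[\E\big(h(W/|R|^\alpha)\,\big|\,|R|\big)=c_h\quad\text{a.s.}\]
The functions $h$ with $\theta$ rational and both signs determine a probability law on $\R$, and the lemma follows.
\end{proof}

From now on $n_\lambda=\lfloor n/\lambda^2\rfloor$.

\begin{lem}\label{lem:taub}
Let $(b_n)$ be regularly varying of index $\gamma$, and $\alpha=2-2\gamma$. Assume that, as $n\to\infty$ in an infinite set $\mathcal N$, $\chi_{n_\lambda}(R)$ converges in distribution for every $\lambda>0$, to a law which does not depend on $\lambda$. Then there is $V$ such that, along $\mathcal N$,
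\[
(|R|,\chi_n(R))\dd(|R|,|R|^\alpha V)\qquad\text{and}\qquad \chi_n(\lambda R)\dd|\lambda R|^\alpha V\quad(\lambda>0).
\]
\end{lem}
\begin{proof}
Let $W$ have the common limit law. We have
\begin{equation}\label{eq:rel}
\chi_n\big(x\sqrt{n/n_\lambda}\big)=\frac{n\,b_{n_\lambda}}{n_\lambda\,b_n}\;\chi_{n_\lambda}(x).
\end{equation}
The fraction tends to $\lambda^\alpha$, and $R\sqrt{n/n_\lambda}$ tends to $\lambda R$ in total variation. Hence $\chi_n(\lambda R)\dd\lambda^\alpha W$. For $\lambda\le1$,
\[\E\big(h(\chi_n(\lambda R))\big)=\E\big(h(\chi_n(R))D_\lambda(|R|)\big).\]
So every limit point of the tight sequence $(|R|,\chi_n(R))$ satisfies \eqref{eq:scal}. By Lemma \ref{lem:mellin} there is only one limit point, and it has the stated form.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:index}(i).} By Lemma \ref{lem:model}, $(\rho_n)$ is bounded, so $\gamma\ge1/2$. The upper bound on $\gamma$ follows from \eqref{eq:size}, since $L$ is not a.s.\ zero. Choose $\mathcal N$ along which $\rho_n$ has a limit $\rho$; this limit is $0$ if $\gamma>1/2$. Since $\rho_{n_\lambda}/\rho_n\to\lambda^{2\gamma-1}$, in all cases $\rho_{n_\lambda}\to\rho$ along $\mathcal N$. The characteristic function of $\chi_{n_\lambda}(G)$ thus tends to $e^{\rho^2\theta^2/2}\E(e^{i\theta L})$, whatever $\lambda$ is. L\'evy's continuity theorem and Lemma \ref{lem:taub} give \eqref{eq:list}. \hfill$\Box$

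\medskip
\noindent{\bf Proof of Theorem \ref{th:index}(iii).} By Lemma \ref{lem:model} and the same use of characteristic functions, $(S_n-nZ(t))/b_n$ converges if and only if $\chi_n(G)$ does. In that case $(|G|,\chi_n(G))\dd(|G|,|G|^\alpha V)$ by Lemma \ref{lem:taub}. The density of $H$ with respect to $G$ is a bounded and a.e.\ continuous function of $|x|$, so $\chi_n(H)\dd|H|^\alpha V$.

Conversely, if $\chi_n(H)$ converges, Lemma \ref{lem:taub} gives $\chi_n(\lambda H)\dd|\lambda H|^\alpha V$ for all $\lambda>0$. Now $G\ed\Lambda H$, where $\Lambda$ is the norm of an independent standard Gaussian vector of $\R^3$. Conditioning on $\Lambda$ gives $\chi_n(G)\dd|G|^\alpha V$. \hfill$\Box$

\subsection*{Construction of $f$}

Put $\Theta=-\ln(G^2)$. The next lemma is needed now for a constant family $(\nu_s)$, and in Section \ref{sec:4} for a periodic one.

\begin{lem}\label{lem:osc}
Let $(\nu_s,s\in\R)$ be a weakly continuous, $2\pi$-periodic family of laws on $\R$, and let $s_0\ge1$. There is a $C^\infty$ function $w$, zero on $(-\infty,s_0]$, with $|w(s)|\le s^2$ and $|w'(s)|\le2|s|^3$, which has the following property. If $s_n\to+\infty$ and $s_n\to s$ modulo $2\pi$, then
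\[
\big(\Theta,w(s_n+\Theta)\big)\dd(\Theta,W_s),
\]
where $W_s$ has law $\nu_{s+\Theta}$ given $\Theta$.
\end{lem}
\begin{proof}
Let $\mathcal G_j$ be the set of $C^\infty$ functions $g$ with compact support in $(0,1)$ and $|g|+|g'|\le j$. Let $\Delta_j(\nu)$ be the bounded Lipschitz distance from $\nu$ to the set of laws of $g(X)$, $g\in\mathcal G_j$. Approximating the quantile function of $\nu$ in measure shows that $\Delta_j(\nu)\downarrow0$. By Dini's theorem, this convergence is uniform on the compact set $\{\nu_s\}$. So we can choose $g_j\in\mathcal G_j$ such that the law of $g_j(X)$ is at distance $o(1)$ from $\nu_{\sqrt j}$. Set
\[w(s)=g_j(s^2-j)\quad\text{for }s\in I_j:=[\sqrt j,\sqrt{j+1}),\quad j\ge s_0^2,\]
and $w=0$ elsewhere. The bounds on $w$ and $w'$ are clear.

The length of $I_j$ tends to $0$, and the image of its uniform law by $s\mapsto s^2-j$ tends to the law of $X$ in total variation. So for $h$ bounded and Lipschitz, the mean of $h(w(s))-\nu_s(h)$ over $s\in I_j$ tends to $0$. Therefore
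\[\int g(\theta)\big(h(w(s_n+\theta))-\nu_{s_n+\theta}(h)\big)\,d\theta\to0\]
for $g$ continuous with compact support, and by density for all integrable $g$. Since $\nu_{s_n+\theta}\to\nu_{s+\theta}$ and $\Theta$ has a density, the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:index}(ii).} Here $1-1/p\le\alpha\le1$. Let $\kappa=-5$ if $\alpha=1-1/p$, let $\kappa=1$ if $\alpha=1$ and $\rho=0$, and let $\kappa=0$ otherwise. Take $w$ from Lemma \ref{lem:osc}, with every $\nu_s$ equal to the law of $V$. Define $\psi(0)=0$ and
\begin{equation}\label{eq:constr}
\psi(x)=|x|^\alpha s^\kappa w(s),\qquad s=-\ln(x^2).
\end{equation}
On its support,
\begin{equation}\label{eq:der}
|\psi'(x)|\le C|x|^{\alpha-1}s^{\kappa+3}\le C'|x|^{-1/p}s^{-2},
\end{equation}
with constants that do not depend on $s_0$. Put
\[f(u)=f_0(u)+\tau^{-1}\psi'\big((u-t)/\tau\big),\]
where $f_0\ne0$ is smooth, has integral $0$ and is supported in $(0,t/2)$. We take $s_0$ so large that the second term is supported in $(t/2,1)$.

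Then $Z(t)=0$, the function \eqref{eq:psi} attached to $f$ is \eqref{eq:constr}, and $\sigma^2=\int_0^tf^2>0$. By \eqref{eq:der}, $f\in L^p$ and $\int_If^2\le C\ln^{-3}(e/|I|)$ for every interval $I\subset[0,1]$. So \Hyp{} holds with $T(x)=C\ln^{-3}(e/x)$. If $\rho>0$, we increase $s_0$ until the second term contributes less than $\rho^2$ to $\sigma^2$, and we rescale $f_0$ so that $\sigma=\rho$.

With $b_n=n^\gamma(\ln n)^\kappa$ we have $\rho_n\to\rho$ in all cases, and
\begin{equation}\label{eq:chi}
\chi_n(G)=(1+o_\Pb(1))\,|G|^\alpha\,w(\ln n+\Theta).
\end{equation}
By Lemma \ref{lem:osc}, applied along subsequences, this converges to $|G|^\alpha V$. Lemma \ref{lem:model} concludes. \hfill$\Box$

\subsection*{End of the proof of Theorem \ref{th:main}}

Every law $\sqrt{|G|}\,V$ occurs, by Theorem \ref{th:index}(ii) with $p=2$ and $\gamma=3/4$. It remains to see that the laws \eqref{eq:list}, for $1/2\le\alpha\le1$, are all of this form.

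The logarithm of a Gamma variable is self-decomposable (Shanbhag \& Sreehari \cite{SS}). Applied to $G^2/2$, this means that for each $c\in(0,1]$ there is $J_c>0$, independent of $G$, such that
\begin{equation}\label{eq:sd}
|G|\ed|G|^cJ_c .
\end{equation}
The choice $c=1/(2\alpha)$ settles the case $\rho=0$.

If $\rho>0$, then $\alpha=1$. In polar coordinates $(N,G)=(r\cos\vartheta,r\sin\vartheta)$,
\[\rho N+|G|V=r\,\big(\rho\cos\vartheta+|\sin\vartheta|\,V\big),\]
a product of two independent factors. We have $\E(r^z)=2^{z/2}\Gamma(1+z/2)$. If $r'$ is a copy of $r$ independent of $G$, the duplication formula gives, for imaginary $z$,
\[
\E\big((2|G|r')^{z/2}\big)=\frac{2^z}{\sqrt\pi}\,\Gamma\Big(\frac12+\frac z4\Big)\Gamma\Big(1+\frac z4\Big)=2^{z/2}\,\Gamma\Big(1+\frac z2\Big).
\]
Hence $r\ed\sqrt{|G|}\sqrt{2r'}$, which ends the proof. \hfill$\Box$

\medskip
By \eqref{eq:sd}, $N\ed|G|^\alpha V$ when $V$ is $J_\alpha$ times an independent random sign. With Theorem \ref{th:index}(ii), this gives the Gaussian limits on the scales $n^\gamma$ announced in the introduction.

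\section{Proof of Theorem \ref{th:bounded}}

For a function $\phi$ and $\lambda>0$, write $\phi_\lambda(x)=\phi(\lambda x)/\lambda$. The main step is the following rigidity statement.

\begin{lem}\label{lem:rigid}
Let $\phi$ be $K$-Lipschitz with $\phi(0)=0$, and let $\sigma>0$. If the variables $\sigma N+\phi_\lambda(G)$, $\lambda>0$, all have the same type, then $\phi(x)=c_+x^+-c_-x^-$ for some constants $c_\pm$.
\end{lem}
\begin{proof}
Write $\sigma N+\phi_\lambda(G)\ed A(\lambda)+B(\lambda)(\sigma N+\phi(G))$ with $B(\lambda)>0$.

\emph{Step 1: $B=1$.} Let $\ell=\limsup_{|x|\to\infty}\phi(x)^+/|x|$. We claim that
\[
\limsup_{\theta\to+\infty}\theta^{-2}\ln\E\big(e^{\theta\phi(G)}\big)=\ell^2/2 .
\]
The upper bound follows from $\phi(x)\le(\ell+\eps)|x|+C_\eps$. If $\ell=0$, the lower bound is Jensen's inequality. If $\ell>0$, take $|x_j|\to\infty$ with $\phi(x_j)/|x_j|\to\ell$, and put $\theta_j=|x_j|/\ell$. The event $\{|G-x_j|\le1\}$ alone contributes $\exp((1+o(1))\ell^2\theta_j^2/2)$ to the expectation, which proves the claim.

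The number $\ell$ is the same for all the $\phi_\lambda$. So the corresponding upper limit for $\sigma N+\phi_\lambda(G)$ is $(\sigma^2+\ell^2)/2>0$ for every $\lambda$. An affine map of slope $B>0$ multiplies this quantity by $B^2$, hence $B(\lambda)=1$. Cancelling the Gaussian factor in the characteristic functions, we get
\begin{equation}\label{eq:shift}
\phi_\lambda(G)\ed A(\lambda)+\phi(G).
\end{equation}
Taking expectations shows that $|A(\lambda)|\le2K$.

\emph{Step 2: $A=0$.} Write $M_g(r)=\max_{|x|\le r}g(x)$. Let $g$ and $h$ be $K$-Lipschitz with $g(G)\ed h(G)$. We claim that $M_g(r)-M_h(r)\to0$ as $r\to\infty$.

For $r\ge1$ we have $g\ge M_g(r)-K/r$ on a subinterval of $[-r,r]$ of length $1/r$. So for fixed $\eps>0$ and large $r$,
\begin{align*}
\Pb\big(g(G)\ge M_g(r)-K/r\big)&\ge\frac{e^{-r^2/2}}{r\sqrt{2\pi}}>\Pb(|G|>r+\eps)\\
&\ge\Pb\big(h(G)>M_h(r)+K\eps\big).
\end{align*}
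This forces $M_g(r)-K/r\le M_h(r)+K\eps$, and the claim follows by symmetry.

Applied to \eqref{eq:shift}, the claim gives $M_\phi(\lambda r)/\lambda=M_\phi(r)+A(\lambda)+o(1)$. Computing $M_\phi(\lambda\mu r)/(\lambda\mu)$ in one step and in two steps yields
\[A(\lambda\mu)=A(\mu)+A(\lambda)/\mu,\qquad\lambda,\mu>0 .\]
Thus $|A(\lambda)|\le4K\mu$ for every $\mu>0$, and $A=0$.

\emph{Step 3.} Now $W=\phi(G)$ satisfies \eqref{eq:scal} with $\alpha=1$. By Lemma \ref{lem:mellin}, the law $\frac12(\delta_{\phi(x)/x}+\delta_{\phi(-x)/x})$ is the same for a.e.\ $x>0$. The continuous functions $\phi(\pm x)/x$ thus take at most two values on $(0,\infty)$, so they are constant.
\end{proof}

We turn to the theorem. By Lemma \ref{lem:model} we may work with $S_n^*$. Changing $\psi$ outside a neighbourhood of $0$ affects $S_n^*$ with vanishing probability, so we may assume that $\psi$ is Lipschitz on $\R$. We have $S_n^*/\sqrt n=\sigma N+\psi_\eps(G)$ with $\eps=n^{-1/2}$.

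Condition (a) says that $\psi_\eps(x)-x\psi_\eps(1)\to0$ for all $x$. It gives a standard Gaussian limit with $b_n^2=n(\sigma^2+\psi_\eps(1)^2)$. Under (b), $\psi_\eps(x)\to c_+x^+-c_-x^-$, which gives the stated limit with $b_n=\sqrt n$.

When $c_+\ne c_-$, the distribution function of $c_+G^+-c_-G^-$ is analytic everywhere except at $0$. There, either the law has an atom or its density jumps. This variable is therefore neither Gaussian nor constant, so its sum with $\sigma N$ is not Gaussian.

Assume now that $(S_n^*-a_n)/b_n$ has a nondegenerate limit. Let $\mathcal T$ be the set of limit points of $\psi_\eps$ as $\eps\downarrow0$, for locally uniform convergence. As the limit set of a continuous and relatively compact curve, $\mathcal T$ is nonempty and connected. It is stable under $\phi\mapsto\phi_\lambda$. Each of its elements is a limit along a subsequence of $\eps=n^{-1/2}$, because $\psi_\eps-\psi_{\eps'}\to0$ when $\eps/\eps'\to1$.

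By the convergence of types theorem, the variables $\sigma N+\phi(G)$, $\phi\in\mathcal T$, all have the same type. By Lemma \ref{lem:rigid}, each $\phi\in\mathcal T$ has the form $c_+x^+-c_-x^-$. If the common type is Gaussian, then every $\phi\in\mathcal T$ is linear, and this is (a).

Otherwise $c_+\ne c_-$ for every element of $\mathcal T$. Take $\phi,\tilde\phi\in\mathcal T$. After exchanging them if necessary, $\sigma N+\tilde\phi(G)\ed A+B(\sigma N+\phi(G))$ with $B\ge1$. Hence
\[\tilde\phi(G)\ed A+B\phi(G)+\sigma\sqrt{B^2-1}\,N .\]
The distribution function of the left side is not analytic, so $B=1$. Comparing the singular points gives $A=0$. Now $\phi(G)\ed|G|V$ with $V$ uniform on $\{c_+,-c_-\}$, and the law of $V$ is determined by that of $\phi(G)$ (Lemma \ref{lem:mellin}). So $\mathcal T$ has at most two elements. Being connected, it has only one, and this is (b). \hfill$\Box$

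\section{Proof of Theorem \ref{th:any}}\label{sec:4}

\subsection*{Analyticity of the limits}

We may assume that $L$ is nondegenerate. By Lemma \ref{lem:model}, $\rho_nN+\chi_n(G)\dd L$ with $(\rho_n)$ bounded, where now
\[\chi_n(x)=\big(n\psi(x/\sqrt n)+nZ(t)-a_n\big)/b_n.\]
If $\rho_n$ does not tend to $0$, then $L$ has a nondegenerate Gaussian convolution factor, and its distribution function $F_L$ is analytic on $\R$. So assume that $\rho_n\to0$, which gives $\chi_n(G)\dd L$.

By \eqref{eq:size} and nondegeneracy, $b_n=O(n^{3/4})$. Hence $b_{2n}\le2^{4/5}b_n$ for infinitely many $n$. Among these, choose a subsequence along which $(|G|,\chi_n(G))\dd(|G|,W)$. For $\lambda\in(0,1]$, $\chi_n(\lambda G)$ then converges to the law $Q_\lambda$ given by
\[Q_\lambda(h)=\E\big(h(W)D_\lambda(|G|)\big).\]
This law is equivalent to that of $L$, so it is nondegenerate. For bounded Borel $h$, the map $\lambda\mapsto Q_\lambda(h)$ is continuous on $(0,1]$. It is analytic on $(0,1)$, being $\lambda^{-1}$ times a Laplace transform evaluated at $(\lambda^{-2}-1)/2$.

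Relation \eqref{eq:rel} still holds up to an additive constant. By convergence of types, $Q_\lambda$ is the law of $A(\lambda)+B(\lambda)L$, where $A$ and $B>0$ are continuous on $(0,1]$, and
\begin{equation}\label{eq:B}
B(2^{-1/2})=\lim\frac{b_{2n}}{2b_n}<1=B(1).
\end{equation}

We show that $A$ and $B$ are analytic on $(0,1)$. Let $h(x)=e^{-x^2}$ and $\Phi_y(a,b)=\E(h(a+bL-y))$. Each $\Phi_y$ is analytic on $\R\times(0,\infty)$, because the integrand stays bounded for complex $(a,b)$ near such a point. Suppose that a vector $(u,v)$ annihilates the differentials of all the $\Phi_y$ at $(a,b)$. Then
\[y\mapsto\E\big((u+vL)\,h(a+bL-y)\big)\]
is constant. It is integrable against $dy/(1+|y|)$, since $\int h(x-y)\,dy/(1+|y|)\le C/(1+|x|)$. So it is zero. Convolution with $h$ is injective on tempered distributions, hence $u+vL=0$ a.s., and $u=v=0$.

Near each point, two of the $\Phi_y$ therefore form analytic coordinates. Since $\Phi_y(A(\lambda),B(\lambda))=Q_\lambda(h(\cdot-y))$ is analytic in $\lambda$, so are $A$ and $B$.

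By \eqref{eq:B} there is $\lambda_0\in(0,1)$ with $B'(\lambda_0)\ne0$. Let $x\ne-A'(\lambda_0)/B'(\lambda_0)$ and $y=A(\lambda_0)+B(\lambda_0)x$. The analytic map $\lambda\mapsto(y-A(\lambda))/B(\lambda)$ takes the value $x$ at $\lambda_0$, with nonzero derivative. Its composition with $F_L$ is $Q_\lambda((-\infty,y])$, which is analytic in $\lambda$. Hence $F_L$ is analytic at $x$, and (i) is proved. \hfill$\Box$

\subsection*{A log-periodic norming}

Recall that $\Theta=-\ln(G^2)$, so that $\sqrt{|G|}=e^{-\Theta/4}$. We look for a density whose deconvolution by $-\Theta$ takes negative values, but becomes positive after a small periodic shift.

Let $\mathcal H$ be Hankel's contour, made of the unit circle and the two sides of $(-\infty,-1]$. Let $\eta$ be the image under $u\mapsto\ln(2u)$ of the complex measure $\frac{\sqrt\pi}{2i\pi}e^uu^{-1/2}du$ on $\mathcal H$. It is carried by the strip $|\Im z|\le\pi$, it is symmetric under complex conjugation, and $\int e^{|\Re z|}|\eta|(dz)<\infty$. Hankel's formula for $1/\Gamma$ gives
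\begin{equation}\label{eq:eta}
\hat\eta(\xi):=\int e^{i\xi z}\eta(dz)=\frac{\sqrt\pi\,2^{i\xi}}{\Gamma(\frac12-i\xi)}=\frac1{\E(e^{i\xi\Theta})},\qquad\xi\in\R .
\end{equation}
For $\eps\in[0,1]$ and real $s,y$, put
\[
\K_\eps q(s,y)=\int q\big(y+z-\eps\cos(s+z)\big)\,\eta(dz).
\]
We use this for functions $q$ that are real on $\R$, and bounded and holomorphic on $|\Im z|\le32$. Then $\K_\eps q$ is real, continuous and $2\pi$-periodic in $s$, and $\K_0q$ does not depend on $s$.

\begin{lem}\label{lem:trig}
There are a real trigonometric polynomial $P$ and $\eps\in(0,1)$ such that $\min\K_0P<0<\min\K_\eps P$.
\end{lem}
\begin{proof}
The operator $\K_0$ multiplies $e^{ijy}$ by $\hat\eta(j)\ne0$, so we may prescribe $v=\K_0P$ instead of $P$. Taylor's formula gives, uniformly in $(s,y)$,
\begin{equation}\label{eq:taylor}
\K_\eps P(s,y)=v(y)-\eps\Re\big(e^{is}d_1(y)\big)+\frac{\eps^2}4\Big(v''(y)+\Re\big(e^{2is}d_2(y)\big)\Big)+O(\eps^3),
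\end{equation}
where $d_l(y)=\int P^{(l)}(y+z)e^{ilz}\eta(dz)$. The vector $(d_1(0),d_1'(0),d_2(0))\in\mathbb C^3$ depends linearly on $v$. For $v(y)=1-\cos jy$ it equals
\[
e_j=\Big(-\frac{ij}2\big(r_1(j)-r_1(-j)\big),\ \frac{j^2}2\big(r_1(j)+r_1(-j)\big),\ \frac{j^2}2\big(r_2(j)+r_2(-j)\big)\Big),
\]
where $r_l(\xi)=\hat\eta(\xi+l)/\hat\eta(\xi)$. By Stirling's formula, $r_l(\pm j)\sim(2j)^{il}e^{\pm l\pi/2}$ as $j\to+\infty$. So the three coordinates of $e_j$ are equivalent to nonzero multiples of $j^{1+i}$, $j^{2+i}$ and $j^{2+2i}$.

Consequently, the value at $e_j$ of a nonzero real linear form on $\mathbb C^3$ is $j^m(U(\ln j)+o(1))$, where $m\in\{1,2\}$ and $U$ is a nonzero trigonometric polynomial of mean $0$. This is negative for some $j$. The convex cone generated by the $e_j$, $j\ge1$, thus lies in no half-space, and is the whole of $\mathbb C^3$. In particular it contains $-e_1$. We obtain a finite sum
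\[v(y)=\sum_{j\ge1}\beta_j(1-\cos jy),\qquad\beta_j\ge0,\quad\beta_1\ge1,\]
for which $d_1(0)=d_1'(0)=d_2(0)=0$.

On $[-\pi,\pi]$ we then have
\[v(y)\ge y^2/5,\quad v''(y)\ge1-C|y|,\quad|d_1(y)|\le Cy^2,\quad|d_2(y)|\le C|y|.\]
Using $2\eps^2|y|\le\eps y^2+\eps^3$ in \eqref{eq:taylor}, we get for small $\eps$
\[\K_\eps P(s,y)\ge(1/5-C'\eps)y^2+\eps^2/4-C'\eps^3\ge\eps^2/8 .\]
On the other hand $v(0)=0$. Since $\K_\eps1=\K_01=1$, the polynomial $P-\eps^2/16$ has the required properties.
\end{proof}

Take $P$ and $\eps$ from the lemma, and let $q(y)=P(y)/\cosh(\delta y)$ with $0<\delta\le1/32$. For $|\Im z|\le32$, the ratio $\cosh(\delta y)/\cosh(\delta(y+z))$ is bounded by $Ce^{|\Re z|}$. As $\delta\to0$ it tends to $1$, uniformly for real $y$ and bounded $z$. By dominated convergence, $\cosh(\delta y)\K_\eps q\to\K_\eps P$ uniformly in $(s,y)$, and likewise for $\K_0$. Fix $\delta$ so small that
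\begin{equation}\label{eq:signs}
\K_\eps q>0\ \text{ everywhere},\qquad\K_0q<0\ \text{ somewhere}.
\end{equation}

We claim that
\begin{equation}\label{eq:inv}
\E\big(\K_\eps q(s+\Theta,y+\Theta)\big)=q(y-\eps\cos s),
\end{equation}
and that the same holds with $0$ in place of $\eps$. Since $4+\sinh4<32$, the function $h(z)=q(y+z-\eps\cos(s+z))$ is holomorphic and $O(e^{-\delta|\Re z|})$ on $|\Im z|\le4$. So $h(z)=\int g(\xi)e^{i\xi z}d\xi$ for $|\Im z|\le\pi$, with $|g(\xi)|\le Ce^{-4|\xi|}$. By Fubini's theorem and \eqref{eq:eta},
\[\E\int h(\Theta+z)\,\eta(dz)=\int g(\xi)\,d\xi=h(0),\]
which is \eqref{eq:inv}.

By \eqref{eq:signs} and \eqref{eq:inv}, $q$ is positive on $\R$. Multiply it by a constant so that it is the density of a variable $Y$. Shifting the line of integration gives $\int\K_\eps q(s,y)\,dy=1$, so each $\K_\eps q(s,\cdot)$ is a probability density. Let $\nu_s$ be the image of this law under $y\mapsto e^{y/4}$. The family $(\nu_s)$ is periodic, and weakly continuous by Scheff\'e's lemma. In the notation of Lemma \ref{lem:osc}, \eqref{eq:inv} says that
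\[
\sqrt{|G|}\,W_s\ed\exp\big(\tfrac\eps4\cos s\big)\,L,\qquad\text{where }L=e^{Y/4}.
\]

Build $f$ from this family as in \eqref{eq:constr}, with $p=2$, $\alpha=1/2$ and $\kappa=-5$. As before, $f$ is admissible and satisfies \Hyp. Take $b_n$ as in the theorem. By \eqref{eq:chi} and Lemmas \ref{lem:osc} and \ref{lem:model}, $(S_n-nZ(t))/b_n\dd L$ along every subsequence on which $\ln n$ converges modulo $2\pi$. The convergence therefore holds along all the integers.

Finally, suppose that $L\ed a+\sqrt{|G|}\,V$. The support of $L$ is $[0,\infty)$ and $L$ has no atom, so $a=0$ and $V>0$ a.s. Then $Y\ed4\ln V-\Theta$. By \eqref{eq:inv} with $\eps=0$, the density $q$ is also the convolution of the integrable function $\K_0q$ with the law of $-\Theta$. The characteristic function of $\Theta$ has no zero, so $\K_0q$ is the density of $4\ln V$. This contradicts \eqref{eq:signs}, and (ii) is proved. \hfill$\Box$

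\end{document}
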